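# Conditioning of convex piecewise linear stochastic programs: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex piecewise linear stochastic program with finitely many scenarios and a unique optimal solution, sample average approximation misses that solution with a probability that decays at an exponential rate $\beta$. Shapiro, Homem-de-Mello and Kim derived the approximation $\beta\approx 1/(2\kappa)$ for ill conditioned problems, where $\kappa$ is their condition number. We give a short proof based on the multinomial formula and elementary inequalities. The proof also bounds the error: $|2\kappa\beta-1|\le\varepsilon$ whenever $\kappa>0$ and an explicit parameter $\varepsilon$ is at most one. For a fixed scenario distribution, $\varepsilon=O(\kappa^{-1/2})$.

**Key words.** stochastic programming – sample average approximation – condition number – relative entropy

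## 1. Introduction

Our subject is the optimization problem

$$\operatorname*{Min}_{x\in S}\big\{f(x):=\mathbb E_P[h(x,\boldsymbol\xi)]\big\},\tag{1.1}$$

in which $S\subset\mathbb R^m$, the scenario $\boldsymbol\xi$ has distribution $P$ with support $\Xi$, and $h:\mathbb R^m\times\Xi\to\mathbb R$. Independent draws $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ from $P$ define the sample average approximation (SAA)

$$\operatorname*{Min}_{x\in S}\Big\{\widehat f_N(x):=\frac1N\sum_{i=1}^N h(x,\boldsymbol\xi^i)\Big\}.\tag{1.2}$$

We work under the assumptions of Shapiro, Homem-de-Mello and Kim [11]:

(A1) Each $h(\cdot,\xi)$, $\xi\in\Xi$, is a maximum of finitely many affine functions.

(A2) $S$ is a polyhedron.

(A3) $\Xi$ has $K<\infty$ elements.

Suppose that (1.1) has a unique optimal solution $x_0$. We write "$\widehat x_N=x_0$" when $x_0$ is also the unique optimal solution of (1.2), and "$\widehat x_N\ne x_0$" otherwise. The main result of [11], Theorem 1 there, has two parts. The first is that

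$$\lim_{N\to\infty}\frac1N\log\Pr(\widehat x_N\ne x_0)=-\beta\tag{1.3}$$

for some $\beta>0$. The second is that $\beta\approx1/(2\kappa)$, where $\kappa$ is a condition number built from the directional derivatives of $h$ at $x_0$. This approximation is derived in [11] for problems in which the smallest relevant slope of $f$ at $x_0$ is small.

The proof in [11] has three ingredients. A polyhedral result of Shapiro and Homem-de-Mello [10], called property (B), reduces the problem to finitely many directions. Both halves of Cramér's theorem are applied in each direction. Finally, the Legendre transform of each logarithmic moment generating function is expanded by means of the implicit function theorem. For a textbook account of this theory see [9, Chapter 5]. Tian and Royset [12] have recently extended finite-sample identification of solutions beyond the convex polyhedral setting.

The proof below needs none of these three ingredients. We consider the set $F$ of scenario distributions that fail the optimality test at $x_0$. Counting samples shows that $\beta$ is the distance from $P$ to $F$ in relative entropy. A linear reweighting of $P$ bounds this distance from above, and a tangent line inequality bounds it from below. The two bounds differ from $1/(2\kappa)$ by the same explicit amount.

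These tools are classical. The counting is the method of types, which underlies Sanov's theorem [8] (see [1] and [2, Section 2.1]); we write out the few lines that are needed. Hendel and Feder [5] describe error exponents of empirical risk minimization through relative entropy in a similar spirit. The linear reweighting is the extremal case of the Hammersley–Chapman–Robbins inequality and is familiar in distributionally robust optimization [3, 4]; Lam [6] gives related expansions for relative entropy. The tangent line inequality is the Fenchel–Young inequality behind the Donsker–Varadhan formula. Our contribution is to combine these tools into a short proof of the theorem of [11], with an error bound.

Section 2 contains the whole proof. Section 3 recovers the auxiliary results of [11] that lead to sample size bounds, and Section 4 shows that the restriction in our error bound is necessary.

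We denote by $T$ the cone of feasible directions of $S$ at $x_0$, and by $h'_\xi(x_0,d)$ the directional derivative of $h(\cdot,\xi)$. The empirical distribution of the sample is $P_N$. Expectation under a distribution $Q$ on $\Xi$ is $\mathbb E_Q$, and $\mathbb E:=\mathbb E_P$. We use the conventions $0\log0=0$, $\log0=-\infty$ and $\min\emptyset=+\infty$.

## 2. Condition number

From now on (A1)–(A3) are in force and $x_0$ is the unique optimal solution of (1.1). We exclude the case $S=\{x_0\}$, in which sampling never fails. For $d\in T\setminus\{0\}$ put

$$\eta_d(\xi):=h'_\xi(x_0,d),\qquad \mu_d:=\mathbb E\,\eta_d,\qquad \sigma_d^2:=\mathbb V\mathrm{ar}\,\eta_d .$$

As a function of $d$, $\eta_d(\xi)$ is a maximum of finitely many linear functions, so it is continuous. By (A1)–(A3), for all sufficiently small $t>0$,

$$x_0+td\in S\quad\text{and}\quad h(x_0+td,\xi)=h(x_0,\xi)+t\,\eta_d(\xi)\quad\text{for all }\xi\in\Xi.\tag{2.1}$$

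Averaging (2.1) under $P$ gives $\mu_d=f'(x_0,d)>0$, since $x_0$ is the unique minimizer. Averaging under $P_N$ gives $\widehat f'_N(x_0,d)=\mathbb E_{P_N}\eta_d$, and shows that $\widehat x_N\ne x_0$ whenever this number is nonpositive.

**Definition 1.** *A nonempty compact set $\mathcal D\subset T\setminus\{0\}$ is a* test set *if, for every sample, positivity of $\widehat f'_N(x_0,d)$ for all $d\in\mathcal D$ implies $\widehat x_N=x_0$. The associated* condition number *is*

$$\kappa:=\max_{d\in\mathcal D}\ \sigma_d^2/\mu_d^2.\tag{2.2}$$

The finite test sets are exactly the sets of directions admitted in [11], and for them (2.2) is the condition number defined there. Finiteness plays no role in our proof. For example, the unit vectors of $T$ form a test set, because $\widehat f_N(x)-\widehat f_N(x_0)\ge\widehat f'_N(x_0,x-x_0)$ by convexity.

Fix a test set $\mathcal D$. Let $F$ be the set of distributions $Q$ on $\Xi$ such that $\mathbb E_Q\eta_d\le0$ for some $d\in\mathcal D$. By the above,

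$$\widehat x_N\ne x_0\iff P_N\in F.\tag{2.3}$$

The relative entropy of $Q$ with respect to $P$ is

$$H(Q):=\sum_{\xi\in\Xi}Q(\xi)\log\frac{Q(\xi)}{P(\xi)}.$$

When $\kappa>0$ we normalize the derivatives by setting

$$w_d:=\frac{\mu_d-\eta_d}{\kappa\mu_d},\qquad \varepsilon:=\max_{d\in\mathcal D,\ \xi\in\Xi}|w_d(\xi)|.$$

It is immediate that, for $d\in\mathcal D$,

$$\mathbb E\,w_d=0,\qquad \mathbb E\,w_d^2\le1/\kappa,\qquad \mathbb E_Q\eta_d\le0\iff\mathbb E_Qw_d\ge1/\kappa,\tag{2.4}$$

and that $\mathbb E\,w_d^2=1/\kappa$ for a direction attaining the maximum in (2.2).

**Theorem 1.** *Let* (A1)–(A3) *hold, let $x_0$ be the unique optimal solution of* (1.1)*, and let $\mathcal D$ be any test set.*

(i) *The limit* (1.3) *exists, and $\beta=\min_{Q\in F}H(Q)\in(0,+\infty]$.*

(ii) *If $\kappa=0$, then $\beta=+\infty$. If $\kappa>0$ and $\varepsilon\le1$, then*

$$\frac{1-\varepsilon}{2\kappa}\ \le\ \beta\ \le\ \frac{1+\varepsilon}{2\kappa}.\tag{2.5}$$

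Before the proof, we check that (2.5) contains the approximation asserted in [11]. Let $\mu_*$ and $\sigma_*^2$ belong to a direction of $\mathcal D$ with the smallest slope $\mu_d$, and suppose that $\sigma_*>0$. Let $b:=\max_{d\in\mathcal D,\,\xi\in\Xi}|\eta_d(\xi)-\mu_d|$. Since $\kappa\ge\sigma_*^2/\mu_*^2$ and $\mu_d\ge\mu_*$, we have $\varepsilon\le b\mu_*/\sigma_*^2$. Hence

$$\Big|\beta-\frac1{2\kappa}\Big|\le\frac{b\,\mu_*^3}{2\sigma_*^4}\qquad\text{whenever }\ \mu_*\le\sigma_*^2/b.\tag{2.6}$$

This is an explicit form of the remainder $o(\mu^2)$ in [11, (2.11)–(2.12)], and it does not involve the number of scenarios. Also, $\mathbb E\,w_d^2\le1/\kappa$ gives $\varepsilon\le(\kappa\min_\xi P(\xi))^{-1/2}$. Thus for fixed $P$ we have $2\kappa\beta\to1$ as $\kappa\to\infty$, uniformly in $h$, $S$ and $\mathcal D$.

*Proof of* (i). The set $F$ is closed, because $\mathcal D$ is compact, and it does not contain $P$. The function $H$ is continuous, and by Jensen's inequality it is positive except at $P$. Hence $\beta:=\min_FH>0$. If $F$ is empty, (1.3) holds with $\beta=+\infty$ by (2.3). So assume that $F\neq\emptyset$.

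Let $F_N$ consist of those $Q\in F$ for which all the numbers $n_\xi:=NQ(\xi)$ are integers. Comparing a sum with an integral gives $\log n!=n\log n-n+O(\log N)$ for $0\le n\le N$. Therefore, uniformly in $Q\in F_N$,

$$\log\Pr(P_N=Q)=\log\Big(N!\prod_{\xi\in\Xi}\frac{P(\xi)^{n_\xi}}{n_\xi!}\Big)=-NH(Q)+O(\log N).$$

By (2.3), $\Pr(\widehat x_N\ne x_0)$ is the sum of these probabilities over $F_N$. There are at most $(N+1)^K$ terms, so

$$\frac1N\log\Pr(\widehat x_N\ne x_0)=-\min_{F_N}H+o(1).$$

Now take $Q\in F$ with $H(Q)=\beta$, and $d\in\mathcal D$ with $\mathbb E_Q\eta_d\le0$. Round every $Q(\xi)$ down to a multiple of $1/N$, and give the removed mass to a scenario at which $\eta_d$ is smallest. This cannot increase the mean of $\eta_d$, so the rounded distribution lies in $F_N$. It tends to $Q$ as $N\to\infty$. Since $F_N\subset F$, it follows that $\min_{F_N}H\to\beta$. □

*Proof of* (ii). If $\kappa=0$, every $\eta_d$, $d\in\mathcal D$, is a positive constant, so $F$ is empty. Let $\kappa>0$ and $\varepsilon\le1$. The power series of $e^s-1$ and of $(1+s)\log(1+s)$ both begin with $s+s^2/2$. For $n\ge3$ their $n$th coefficients are at most $1/(n(n-1))$ in absolute value, and these bounds sum to $1/2$. So both functions are at most $s+(1+\varepsilon)s^2/2$ for $|s|\le\varepsilon$. By (2.4), for every $d\in\mathcal D$,

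$$\mathbb E\big[(1+w_d)\log(1+w_d)\big]\le\frac{1+\varepsilon}{2\kappa}\quad\text{and}\quad\mathbb E\big[e^{w_d}-1\big]\le\frac{1+\varepsilon}{2\kappa}.\tag{2.7}$$

For the upper bound, let $d$ attain the maximum in (2.2) and put $Q:=(1+w_d)P$. This is a probability distribution, and $\mathbb E_Qw_d=\mathbb E\,w_d^2=1/\kappa$, so $Q\in F$. The first inequality in (2.7) now gives $\beta\le H(Q)\le(1+\varepsilon)/(2\kappa)$.

For the lower bound, note that the convex function $y\log y$ lies above its tangent at $y=e^s$, that is, $y\log y\ge ys+y-e^s$. Substitute $y=Q(\xi)/P(\xi)$ and $s=g(\xi)$, and average under $P$. For every distribution $Q$ and every $g:\Xi\to\mathbb R$ this gives

$$H(Q)\ge\mathbb E_Q\,g-\mathbb E\big[e^g-1\big].\tag{2.8}$$

If $Q\in F$, then $\mathbb E_Qw_d\ge1/\kappa$ for some $d\in\mathcal D$. Taking $g=w_d$ and using the second inequality in (2.7), we obtain

$$H(Q)\ge\frac1\kappa-\frac{1+\varepsilon}{2\kappa}=\frac{1-\varepsilon}{2\kappa}.\qquad\square$$

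The proof also explains the name of $\kappa$. By (2.4) and the Cauchy–Schwarz inequality, every $Q\in F$ satisfies $\mathbb E(Q/P-1)^2\ge1/\kappa$. When $\varepsilon\le1$, the reweighting used above gives equality. In that case $1/\kappa$ is the least $\chi^2$-divergence from $P$ of a failing distribution. This parallels Renegar's description of conditioning by the distance to ill-posedness [7].

## 3. Estimation of sample sizes

A bound valid for every $N$ is obtained in [11] from a finite test set. For completeness we prove that such sets exist, which is property (B) of [10, 11], and then recover that bound. Neither result was used in Section 2.

**Proposition 1.** *Under the standing assumptions of Section 2, there is a finite test set.*

*Proof.* Let $C:=\{x\in S:\|x-x_0\|_\infty\le1\}$, and let $M$ be an upper bound for $h$ on $C\times\Xi$. The set

$$\{(x,y)\in C\times\mathbb R^\Xi:\ h(x,\xi)\le y(\xi)\le M\ \text{ for all }\xi\in\Xi\}$$

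is a bounded polyhedron, hence the convex hull of finitely many points $(u_j,y_j)$. Let $\mathcal D$ consist of the nonzero vectors among the $u_j-x_0$.

Suppose that $\widehat f'_N(x_0,\cdot)>0$ on $\mathcal D$. By convexity, $\widehat f_N(u_j)>\widehat f_N(x_0)$ whenever $u_j\ne x_0$. Given $x\in C\setminus\{x_0\}$, write $(x,h(x,\cdot))$ as a convex combination $\sum_j\lambda_j(u_j,y_j)$. Some $u_j\ne x_0$ has positive weight, so

$$\widehat f_N(x)=\sum_j\lambda_j\,\mathbb E_{P_N}y_j\ge\sum_j\lambda_j\widehat f_N(u_j)>\widehat f_N(x_0).$$

Thus $x_0$ is a strict local minimizer of the convex problem (1.2), and hence its only optimal solution. □

Put $I_d:=-\log\inf_{t\ge0}\mathbb E\,e^{-t\eta_d}$. Since $\mu_d>0$, Jensen's inequality shows that allowing $t<0$ does not change the infimum. So $I_d$ is the value $I_d(0)$ of the rate function in [11].

**Proposition 2.** *Under the standing assumptions of Section 2, let $\mathcal D$ be a test set with $\ell<\infty$ elements. Then $\beta=\min_{d\in\mathcal D}I_d$, and $\Pr(\widehat x_N\ne x_0)\le\ell e^{-N\beta}$ for every $N$.*

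*Proof.* We claim that

$$I_d=\min\{H(Q):\mathbb E_Q\eta_d\le0\}.\tag{3.1}$$

Inequality (2.8) with $g=-t\eta_d-\log\mathbb E\,e^{-t\eta_d}$, $t\ge0$, shows that $H(Q)\ge I_d$ whenever $\mathbb E_Q\eta_d\le0$. For the converse there are three cases.

- If $\min\eta_d<0$, the infimum defining $I_d$ is attained at a stationary point $t>0$. The distribution $Q$ proportional to $e^{-t\eta_d}P$ then has $\mathbb E_Q\eta_d=0$ and $H(Q)=I_d$.
- If $\min\eta_d=0$, take for $Q$ the distribution $P$ conditioned on $\eta_d=0$. Then $H(Q)=-\log P(\eta_d=0)=I_d$.
- If $\min\eta_d>0$, both sides of (3.1) are infinite.

The formula for $\beta$ follows from (3.1) and Theorem 1(i). Markov's inequality gives $\Pr(\mathbb E_{P_N}\eta_d\le0)\le(\mathbb E\,e^{-t\eta_d})^N$ for all $t\ge0$. Minimize over $t$ and sum over $d\in\mathcal D$. □

Consequently, if $\mathcal D$ has $\ell$ elements, $\kappa>0$ and $\varepsilon<1$, the SAA problem returns $x_0$ with probability at least $1-\alpha$ as soon as

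$$N\ge\frac{2\kappa}{1-\varepsilon}\log\frac\ell\alpha.\tag{3.2}$$

The proof of Theorem 1(ii) also applies to a single direction, with (3.1) in place of $\beta$. It yields the estimate [11, (2.11)] in the form

$$\Big|I_d-\frac{\mu_d^2}{2\sigma_d^2}\Big|\le\frac{b\,\mu_d^3}{2\sigma_d^4}\qquad\text{for }d\in\mathcal D\text{ with }\sigma_d>0\text{ and }\mu_d\le\sigma_d^2/b .$$

## 4. Examples

Our first example is the median problem of [10, 11]. Here $S=\mathbb R^m$ and $h(x,\xi)=\sum_{i=1}^m|x_i-\xi_i|$. The coordinates of $\boldsymbol\xi$ are independent and uniform on $r$ equally spaced points from $-1$ to $1$, where $r\ge3$ is odd. The solution is $x_0=0$, and the $2m$ signed coordinate vectors form a test set. For each of them $\eta_d$ takes the values $\pm1$ and has mean $1/r$. Hence

$$\kappa=r^2-1,\qquad\varepsilon=\frac1{r-1}.$$

Although there are $r^m$ scenarios, the error bound (2.5) does not depend on $m$. For comparison, Proposition 2 gives the exact value $\beta=\frac12\log(1+1/\kappa)$.

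The second example shows that the approximation needs a restriction. Let $S=[0,1]$ and $h(x,\xi)=\xi x$. Let $\boldsymbol\xi$ equal $1$ with probability $p\in(0,1/2]$, and $\delta\in[0,1)$ otherwise. Then $x_0=0$, and for the test set $\mathcal D=\{1\}$ we have $\kappa>0$ and

$$\varepsilon=1+\frac{\delta}{p(1-\delta)}.$$

If $\delta>0$, sampling never fails and $\beta=+\infty$. Since $\varepsilon\downarrow1$ as $\delta\downarrow0$, the threshold $1$ in Theorem 1(ii) cannot be raised.

If $\delta=0$, sampling fails exactly when every draw is zero. Then $\varepsilon=1$, $\beta=-\log(1-p)$ and $\kappa=(1-p)/p$. As $p\to0$, the slope $\mu_*=p$ tends to zero and $\kappa\to\infty$, yet $2\kappa\beta\to2$. So a small slope and a large condition number do not by themselves imply $2\kappa\beta\approx1$. Moreover, the upper bound in (2.5) is attained in the limit.

For $\delta=0$ all failures are ties: the event $\widehat f'_N(x_0,1)<0$ is impossible, although $I_1$ is finite. The intermediate bound [11, (2.6)], which concerns that strict inequality, therefore fails in this case. The conclusion (1.3) is unaffected, and the rounding step in Section 2 covers ties without a separate argument.

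## 5. Conclusions

Under (A1)–(A3) and uniqueness of the optimal solution, the exponential rate of the SAA method is the least relative entropy of a failing scenario distribution. When $\kappa>0$ and $\varepsilon\le1$, the number $1/\kappa$ is the least $\chi^2$-divergence of such a distribution, and the rate equals $1/(2\kappa)$ up to a relative error of at most $\varepsilon$. Both the existence of the rate and this estimate follow from counting and elementary inequalities, for finite and infinite test sets alike.
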